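# Social Support and the Emergence of a Few Influencers in Social Media Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The content market of Su and Marbach assumes an influencer with a large attention budget. We remove this agent and let all $N$ members reshare content, on identical terms, in return for social support. We assume a compact topic space, a smooth concave return to attention, outside sources that do not crowd out the community, and a curation cost that grows at least quadratically and at most polynomially. For large $N$, we prove that in every locally stable equilibrium only a bounded number of members have any follower. Each of them is followed by a constant fraction of the community, and welfare is within a constant factor of optimal. Best responses with small random trembles concentrate attention on a bounded set from every initial state, in $O(\log N)$ expected rounds for each fixed tremble size. The bound on this set is independent of both $N$ and the tremble size. The logarithmic time and the quadratic cost threshold are tight.

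## 1 Introduction

Why do a few members of a large group come to receive nearly all of its attention? If they are more talented or better endowed than the others, there is little to explain. The question is harder when all members have the same opportunities, when their interests differ, and when each gains from drawing on many sources. One would then expect attention to spread, and the number of popular members to grow with the group.

Su and Marbach [1] model a social media community as a market in which social support (likes, shares and comments) takes the place of money. They show that this currency can coordinate producers and consumers efficiently. Their result rests on an influencer who is given in advance and whose attention budget grows linearly with the community. They leave open how such an agent arises, mentioning preliminary findings without a formal statement. They also ask when a community converges to an efficient equilibrium.

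We study the following two questions.

1) *Emergence:* If every member may compete for social support by resharing content, do influencers appear, how many, and how fast?
2) *Efficiency:* How good is the market that the community builds by itself?

We keep the consumers, producers and definition of social support of [1]. We replace the designated influencer by an activity, curation, that is open to every member at the same convex cost. There are no fixed costs and no link fees. Our standing assumptions are a compact topic space, a smooth concave return to attention, outside sources that are not dominant, and a cost that grows at least quadratically and at most polynomially. Under these assumptions, and for large $N$, we obtain the following results.

*A Bounded Number of Influencers:* In every locally stable equilibrium, the number of members with at least one follower is bounded independently of $N$. Each of them has $\Omega(N)$ followers (Proposition 1). Under one further condition on the return to attention, this remains true when duplicate content is counted only once (Proposition 2). It fails for costs $m^\gamma$ with $1<\gamma<2$ (Proposition 3).

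*Emergence in Logarithmic Time:* Let consumers and curators play best responses, let producers make only changes that do not reduce their support, and let the amount that each member reshares fluctuate by a factor $1\pm\sigma$. For every small $\sigma>0$ and every initial state, attention settles for good on at most $K^*$ members, where $K^*$ depends on neither $N$ nor $\sigma$. The expected time is $O(\log N)$ plus a term that depends on $\sigma$ but not on $N$ (Proposition 5). This is our main result, and the order $\log N$ cannot be improved (Proposition 6).

*Efficiency:* Stable equilibria, and the states on which the process settles, are within a constant factor of the optimal welfare. Unstable Nash equilibria can lose a polynomial factor (Proposition 6). For small consumer budgets, similar interests and a sufficiently cheap quadratic cost, we recover the setting of [1]. There is exactly one influencer, its budget is linear in $N$, and every stable equilibrium attains a fraction $1-O(1/N)$ of the optimum (Proposition 4).

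Section 2 reviews related work. Sections 3 and 4 define the model and the game. Section 5 treats stable equilibria and Section 6 the dynamics. Section 7 discusses the results and Section 8 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Content Markets

The influencer in [1], the core agent in [2] and the bloggers in [3] are fixed in advance. In the model of Pagan et al. [4], influencers arise from an exogenous ranking of users by quality. In our model, the identity of the influencers, their number and their budgets are all outcomes.

### 2.2 The Law of the Few

Bala and Goyal [5] show that best responses can lead to star networks. Galeotti and Goyal [6] prove that few of many identical agents act as hubs in strict equilibria, and van Leeuwen et al. [7] add a status reward for incoming links. These models use a fee per link, and [6, 7] use a single homogeneous good.

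With diverse content, the conclusion can reverse. Zhang et al. [8] show in their model that imperfect substitutability makes the number of influencers linear in the population. Alaa et al. [9] find that the law of the few depends on information being redundant. Ramachandran and Chaintreau [10] obtain specialization with convex costs, but on a fixed graph.

We obtain a bounded number of influencers with heterogeneous interests, divisible attention and a strict gain from spreading attention. We also give a convergence time. We know of no earlier result that combines these features.

### 2.3 Scale Economies and Stability

The economic force behind our results is classical: quality is paid for once and enjoyed by the whole audience. It underlies the superstar models of Rosen [11] and Adler [12], and the finiteness results of Shaked and Sutton [13] and Sutton [14] for industries with vertical differentiation. Chen and Suen [15] study the feedback between attention and quality among news outlets. Instability of symmetric equilibria is central to Krugman's model of agglomeration [16], and Lovett and Fu [17] analyze it for a fixed set of influencers choosing positions.

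We use the theory of potential games [18], and the idea that noise helps a process leave saddle points of a potential [19]. Our contribution is to make the instability global and uniform in $N$.

## 3 Mathematical Model

### 3.1 Topics and Interests

The community $\mathcal C$ has $N$ members. Each has a main interest in a topic space $\mathcal T$, and we use the same symbol for a member and its interest. Interests are arbitrary and may coincide.

As a producer, member $z$ chooses a topic $x(z)\in\mathcal T$. As in [1], its content interests member $y$ with probability
$$B(z|y)=g\big(d(x(z),z)\big)\,f\big(d(x(z),y)\big).$$
The rate of production is normalized to one.

**Assumption 1.** $(\mathcal T,d)$ is a compact metric space, with diameter $d_{\mathcal T}$. The functions $f,g:\mathbb R_+\to(0,1]$ are continuous and strictly decreasing.

We fix a number $b$ with $0<b\le f(d_{\mathcal T})g(d_{\mathcal T})$, so that $b\le B(z|y)\le1$. Following a source at rate $\mu$ yields a fraction $\theta(\mu)$ of its value.

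**Assumption 2.** The function $\theta:\mathbb R_+\to[0,1)$ is twice continuously differentiable, strictly increasing and strictly concave, with $\theta(0)=0$ and $\lim_{\mu\to\infty}\theta(\mu)=1$.

### 3.2 Curation

As a curator, member $k$ chooses rates $\nu_k(z)\ge0$ and reshares the content of $z$ with probability $s_k(z)=\theta(\nu_k(z))$. We call $s_k$ the *feed* of $k$. Its *size* $q_k$ and the *effort* $m_k$ are
$$q_k=\sum_z s_k(z),\qquad m_k=\sum_z\nu_k(z).$$
Effort costs $c(m_k)$. It replaces the exogenous influencer budget of [1].

**Assumption 3.** The function $c$ is continuously differentiable on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $c(0)=0$. For some $\Gamma$ and all $m>0$, we have $c'(m)>0$ and $1\le mc''(m)/c'(m)\le\Gamma$.

The main example is $c(m)=\kappa m^\gamma$ with $\gamma\ge2$. We define $m_N$ by $c'(m_N)=N$. In the example, $m_N$ is of order $N^{1/(\gamma-1)}$.

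### 3.3 Consumption

As a consumer, member $y$ chooses rates $\mu(j|y)\ge0$ with sum at most $M$. The *sources* $j$ are the members and the outside world, denoted by $0$. Their values to $y$ are $V(0|y)=v_0>0$ and
$$V(k|y)=B(k|y)+Q(k|y),\qquad Q(k|y)=\sum_z s_k(z)B(z|y).$$
The consumption utility is $U_y=\sum_j\theta(\mu(j|y))V(j|y)$.

**Assumption 4.** We have $\theta'(0)\,b>\theta'(M)\,v_0$.

This assumption ensures that consumers do not spend their whole budget outside the community. It holds, for instance, if $v_0\le b$.

We say that $y$ *follows* $k$ if $\mu(k|y)>0$. The *audience* of $k$ is $A_k=\sum_y\theta(\mu(k|y))$, which is at most its number of followers. An *influencer* is any member with at least one follower, and $I$ denotes the set of influencers.

### 3.4 Discussion

As in [1], content is reshared at most once, utility is additive over sources, and each role of a member solves its own optimization problem. Section 5.2 removes additivity. Unlike [1], we let sums run over all members, so that a member may read its own feed.

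Throughout, a *constant* may depend on $\mathcal T,f,g,b,\theta,c,M$ and $v_0$. It never depends on $N$, the interests, the topics, or the parameters $\sigma$ and $\epsilon$ used below. We write $x\lesssim x'$ if $x$ is at most a constant times $x'$, and $x\asymp x'$ if $x\lesssim x'$ and $x'\lesssim x$.

## 4 Game with Endogenous Influencers

An allocation $\Omega=(\nu,\Lambda,X)$ lists the curation rates, consumer rates and topics. Consumer $y$ maximizes $U_y$. Curator $k$ maximizes $R_k-c(m_k)$, where
$$R_k=\sum_y\theta(\mu(k|y))\,Q(k|y)$$
is the social support for its feed.

Under *perfect information*, producer $z$ maximizes its social support
$$\sum_y\Big[\theta(\mu(z|y))+\sum_k\theta(\mu(k|y))s_k(z)\Big]B(z|y).$$
Under *imperfect information*, it maximizes $\sum_ks_k(z)$, anticipating the best responses of the curators. With one curator, these are the two producer objectives of [1].

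The social welfare is
$$\Phi(\Omega)=\sum_yU_y-\sum_kc(m_k).$$
It is an exact potential for the game with perfect information. Moreover, agents in the same role do not affect each other's objectives. If any number of them move at once, then $\Phi$ changes by the sum of their gains. Consumers and curators solve concave problems with unique solutions.

**Definition 1.** An allocation $(\nu,\Lambda,X)$ is *stable* if $(\nu,\Lambda)$ is a local maximizer of $\Phi(\cdot,\cdot,X)$.

By concavity, all consumers and curators play best responses in a stable allocation. The definition places no restriction on topics, so it covers both information structures.

Stability is a minimal requirement. If it fails, there are arbitrarily close allocations with larger $\Phi$, and improving moves from these can never converge back. Since $R_k\le N^2$ and $c$ is unbounded, $\Phi$ attains its maximum $\Phi^*$. Every maximizer is a stable Nash equilibrium under perfect information.

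## 5 Results on Stable Equilibria

### 5.1 Number of Influencers

**Proposition 1.** *Under Assumptions 1–4, there exist constants $K^*$ and $N_0$ such that for $N\ge N_0$ every stable allocation has the following properties.*

a) *There are at most $K^*$ influencers. All other members have no followers and exert no effort.*

b) *Every influencer has $\gtrsim N$ followers and exerts effort $m_k\asymp m_N$.*

c) *The welfare satisfies $\Phi\asymp\Phi^*\asymp Nm_N$.*

The proof is in Appendix B.

### 5.2 Duplicate Content

With several influencers, a consumer may receive an item more than once. To count it only once, replace $U_y$ by
$$\tilde U_y=v_0\theta(\mu(0|y))+\sum_zB(z|y)\Big[1-\big(1-\theta(\mu(z|y))\big)\prod_k\big(1-\theta(\mu(k|y))s_k(z)\big)\Big].$$
Let a curator receive support only for items that reach a consumer by no other route. Define welfare and stability using $\tilde U_y$.

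**Proposition 2.** *Suppose that Assumptions 1–4 hold, and that $(1-\theta)\theta''+(\theta')^2<0$ on $[0,M]$. Then Proposition 1 also holds in the model without double counting.*

The additional condition holds for $\theta(\mu)=\mu/(1+\mu)$. The proof is in Appendix C. All other results use the additive utility $U_y$.

### 5.3 Role of Costs and Interests

The next result shows that the quadratic threshold in Assumption 3 is exact among power costs, and that $K^*$ must depend on the topic space.

**Proposition 3.** *Let Assumptions 1, 2 and 4 hold, and let $c(m)=\kappa m^\gamma$.*

a) *If $1<\gamma<2$, then the number of influencers in a welfare-maximizing allocation tends to infinity with $N$, whatever the interests.*

b) *Let $\gamma>2$. Suppose that $\mathcal T$ contains $n$ points at pairwise distances at least $d_0$, where $f(0)/f(d_0)>\theta'(0)/\theta'(M)$. If $N/n$ members have their interest at each point and $N$ is large, then there is a stable Nash equilibrium under perfect information with $n$ influencers.*

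When the inequality in b) is reversed and budgets are small, a single influencer remains.

**Proposition 4.** *Fix $\theta,b,\Gamma$ and $\ell>0$. There exists $M_0>0$ such that the following is true. Suppose that Assumptions 1–4 hold, that $M\le M_0$ and $\theta(M)\le\ell c'(1)$, and that $f(0)/f(d_{\mathcal T})<\theta'(0)/\theta'(M)$. Let $N$ be large.*

a) *Every stable allocation has exactly one influencer, and every consumer follows it at rate $M$.*

b) *Suppose further that $c(m)=\kappa m^2/2$, and that $k_0$ satisfies $\theta'(k_0)\le b\theta'(0)$ and $\kappa k_0<b\theta(M)\theta'(k_0)$. Then the influencer's effort exceeds $k_0N$. The stable Nash equilibria under perfect and imperfect information coincide, and each has $\Phi\ge\Phi^*-N$, where $\Phi^*\asymp N^2$.*

These hypotheses can be met for every large $k_0$. Take $\ell>k_0/(b\theta'(k_0))$, then $M\le M_0$ and $\kappa=\theta(M)/\ell$, and finally $v_0\le b$ and $d_{\mathcal T}$ small. Propositions 3 and 4 are proved in Appendix D.

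## 6 Results on the Emergence of Influencers

### 6.1 Best Responses with Trembles

Fix $\sigma>0$. In round $0$, topics and consumer rates are arbitrary, and curators best respond to them. Each round $t\ge1$ has four steps.

1. Each producer may change its topic, by any rule that does not reduce its social support at the current rates.
2. The feed of each member $k$ is multiplied by $1+\sigma\xi_k$. The signs $\xi_k\in\{-1,1\}$ are uniform, and independent of each other and of the past.
3. Consumers best respond.
4. Curators best respond.

For small $\sigma$, the feeds in step 2 are feasible by Lemma 2. Let $\Phi_t$ be the welfare and $I_t$ the set of influencers at the end of round $t$.

### 6.2 Convergence to a Few Influencers

**Proposition 5.** *Under Assumptions 1–4, there exist constants $K^*,N_0,\sigma_0$ and $L$ such that the following is true for $N\ge N_0$, for $0<\sigma\le\sigma_0$, and for every initial state. Let $t^*$ be the first round $t\ge1$ with $|I_t|\le K^*$.*

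a) *We have $\mathbb E[t^*]\le L\log N+L_\sigma$, where $L_\sigma$ may depend on $\sigma$ but not on $N$.*

b) *For all $t\ge t^*$, we have $I_{t+1}\subseteq I_t$ and $\Phi_t\ge\Phi^*/L$.*

c) *The set $\bigcap_{t\ge t^*}I_t$ is nonempty. In every round $t\ge t^*$, each of its members has at least $N/L$ followers and exerts effort $\asymp m_N$.*

The proof is in Appendix E. The next result shows that the community can have far to go.

**Proposition 6.** *Let Assumptions 1–4 hold, and let all members have the same interest.*

a) *Under perfect information, there is a Nash equilibrium in which every member follows every member at the same positive rate. Its welfare is $\lesssim\Phi^*/m_N$.*

b) *Start the process at this equilibrium, with $0<\sigma\le\sigma_0$ and with topics held fixed. With probability at least $1-\sqrt N e^{-\sqrt N/8}$, we have $|I_t|\ge\sqrt N/2$ for all $t\le\frac12\log_2N$.*

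The proof is in Appendix F.

## 7 Discussion of Results

### 7.1 Why Influencers Emerge

Since $\theta'(0)$ is finite, the return to attention is nearly linear at small rates. Suppose that a member is followed only at rates below $\epsilon$. A change of its feed by a fraction $\sigma$ then changes its audience by a fraction of order at least $\sigma/\epsilon$. Social support passes this change back to the member, who adjusts the feed by much more than the original tremble. A member with a sizable feed can therefore be at rest only if some follower gives it a large rate.

### 7.2 Why They Are Few

Consumers with nearby interests choose nearly the same rates. A member with one devoted follower is thus followed at a substantial rate by a whole neighborhood in the topic space. Each neighborhood can afford only a bounded number of such members, and finitely many neighborhoods cover $\mathcal T$. The number of influencers is limited by the diversity of interests, whatever the population.

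### 7.3 Social Support as a Currency

The egalitarian equilibrium of Proposition 6 shows that social support does not make every equilibrium efficient. With quadratic costs, it loses a factor of order $N$. Propositions 1 and 5 show that losses which grow with $N$ do not survive small perturbations. The emergence of influencers is how the community recovers this factor.

## 8 Conclusion

We have derived a bounded set of influencers, together with their audiences and budgets, from a content market that treats all members alike.

Three questions remain open. First, we have not optimized the constants, and the efficiency guarantee outside Proposition 4 is only a constant factor. Second, Proposition 5 does not cover producers with imperfect information or utility without double counting, although our results on stable allocations do. Third, chains of influencers who reshare each other lie outside the model.

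## A Preliminary Results

Let $\rho=\max_{[0,M]}(-\theta''/\theta')>0$. Then
$$\theta'(\mu)\le e^{\rho(\mu'-\mu)}\theta'(\mu'),\qquad0\le\mu\le\mu'\le M.\tag{1}$$
Integrating the inequalities in Assumption 3 gives, for $a\ge1$,
$$a\,c'(m)\le c'(am)\le a^\Gamma c'(m),\qquad2c(m)\le mc'(m)\le(\Gamma+1)c(m).\tag{2}$$
Hence $c'(0)=0$, $m_N\to\infty$ and $m_N\lesssim N$. Also, changing the argument of $c$, $c'$ or $(c')^{-1}$ by a constant factor changes its value by at most a constant factor.

We write $q_{\max}=\max_kq_k$, and note that $bq_k\le Q(k|y)\le q_k$.

### A.1 Best Responses of Consumers

A best-responding consumer $y$ spends its whole budget, and there exists $\alpha_y>0$ with
$$\theta'(\mu(j|y))\,V(j|y)\le\alpha_y,\quad\text{with equality if }\mu(j|y)>0.\tag{3}$$

**Lemma 1.** *Suppose that all consumers best respond to arbitrary feeds and topics.*

a) *For a constant $a_0>0$, we have $a_0N\le\sum_kA_k\le\theta'(0)MN$.*

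b) *Every influencer $k$ satisfies $1+q_k\ge rq_{\max}$, where $r=b\theta'(M)/\theta'(0)$.*

c) *For each $\epsilon\in(0,M]$ there exists $K(\epsilon)\ge2$, independent of $N$, the interests, the feeds and the topics, such that at most $K(\epsilon)$ members have a follower with rate at least $\epsilon$.*

*Proof.* a) By Assumption 4, there exists $\lambda_0\in(0,M)$ with $\theta'(M-\lambda_0)b>\theta'(\lambda_0)v_0$. If $\mu(0|y)\ge\lambda_0$, then every member has a larger marginal value than the outside world, contradicting (3). So $y$ spends at least $M-\lambda_0$ on members. As $\theta$ is subadditive, we can take $a_0=\theta(M-\lambda_0)$. The upper bound follows from $\theta(\mu)\le\theta'(0)\mu$.

b) If $y$ follows $k$, then (3) gives $\theta'(0)(1+q_k)\ge\alpha_y\ge\theta'(M)bq_{\max}$.

c) Define $\eta>0$ by $e^{2\eta}=\theta'(\epsilon/2)/\theta'(\epsilon)$. As $\log f$ is uniformly continuous on $[0,d_{\mathcal T}]$, there exists $\delta>0$ such that $d(y,y')\le\delta$ implies
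$$e^{-\eta}\le V(j|y)/V(j|y')\le e^\eta\quad\text{for all sources }j.$$

For such a pair we have $\alpha_{y'}\le e^\eta\alpha_y$. Otherwise, every source $j$ followed by $y'$ would satisfy
$$\theta'(\mu(j|y'))=\frac{\alpha_{y'}}{V(j|y')}>\frac{\alpha_y}{V(j|y)}\ge\theta'(\mu(j|y)),$$
and $y$ would spend more than $y'$. Consequently, if $\mu(k|y)\ge\epsilon$, then
$$\theta'(\mu(k|y'))\le\frac{\alpha_{y'}}{V(k|y')}\le e^{2\eta}\frac{\alpha_y}{V(k|y)}\le e^{2\eta}\theta'(\epsilon)=\theta'(\epsilon/2),$$
so that $\mu(k|y')\ge\epsilon/2$.

Partition $\mathcal T$ into $n$ sets of diameter at most $\delta$, and choose one consumer from each set that contains one. Every member with a follower at rate at least $\epsilon$ receives rate at least $\epsilon/2$ from a chosen consumer. We can therefore take $K(\epsilon)=2Mn/\epsilon$. ∎

### A.2 Best Responses of Curators

Let $\Psi_k(\tau)$ be the cost of the scaled feed $(1+\tau)s_k$.

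**Lemma 2.** *There are constants $\tau_0\in(0,1/2]$ and $\chi$ such that the following is true when curator $k$ best responds to arbitrary consumer rates and topics. If $A_k=0$, then $q_k=0$. If $A_k>0$, then:*

a) *We have $q_k\asymp m_k$, $\;c'(q_k)\asymp A_k$, and $R_k\asymp R_k-c(m_k)\asymp c(q_k)\asymp A_kq_k$.*

b) *For $|\tau|\le\tau_0$, the scaled feed is feasible, $\Psi_k'(\tau)\asymp c(q_k)$, and $0\le\Psi_k''(\tau)\lesssim c(q_k)$.*

c) *We have $\Psi_k''(0)\le\chi R_k$. The constant $\chi$ depends only on $\theta,b,\Gamma$ and an upper bound on $\theta(M)/c'(1)$.*

*Proof.* The case $A_k=0$ is clear. Let $A_k>0$ and drop the index $k$. The curator maximizes $\sum_zw_z\theta(\nu(z))-c(m)$, where
$$w_z=\sum_y\theta(\mu(k|y))B(z|y)\in[bA,A].$$
The optimality conditions are
$$\theta'(\nu(z))w_z\le c'(m),\quad\text{with equality if }\nu(z)>0.\tag{4}$$
As $c'(0)=0$, we have $m>0$. Applying (4) to the smallest rate and to the largest rate $\nu_{\max}$ gives
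$$b\,\theta'(m/N)A\le c'(m)\le\theta'(\nu_{\max})A\le\theta'(m/N)A.\tag{5}$$
We have $A\le\theta(M)N$, and $c'(m)\ge mc'(1)$ for $m\ge1$. Hence
$$m/N\le\bar u:=\max\{1,\theta'(0)\theta(M)/c'(1)\}.$$
By (5), $\nu_{\max}\le\bar\nu$, where $\bar\nu$ is defined by $\theta'(\bar\nu)=b\theta'(\bar u)$. It follows that $q\asymp m$ and $c'(m)\asymp A$. Furthermore, by (4) and (2),
$$Aq\ge R\ge\sum_zw_z\theta'(\nu(z))\nu(z)=mc'(m)\ge2c(m),$$
and $Aq\asymp mc'(m)\asymp c(m)$. This proves a).

Let $h=\theta^{-1}$, and choose $\tau_0$ with $(1+\tau_0)\theta(\bar\nu)<1$. On $[0,(1+\tau_0)\theta(\bar\nu)]$ we have $h'\asymp1$ and $0\le h''\lesssim1$. The effort $m(\tau)=\sum_zh((1+\tau)s(z))$ thus satisfies $m(\tau)\asymp m'(\tau)\asymp q$ and $0\le m''(\tau)\lesssim q$. Part b) follows from
$$\Psi'=c'(m)m',\qquad\Psi''=c''(m)(m')^2+c'(m)m''.$$

Finally, $(1+\tau)R-\Psi(\tau)$ is maximized at $\tau=0$, so $\Psi'(0)=R$. We also have $\Psi''/\Psi'\le\Gamma m'/m+m''/m'$. Part c) therefore holds with
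$$\chi=\Gamma\sup\frac{sh'(s)}{h(s)}+\sup\frac{sh''(s)}{h'(s)},$$
where both suprema are over $0<s\le\theta(\bar\nu)$. ∎

### A.3 Welfare

**Lemma 3.** *We have $\Phi^*\asymp Nm_N$. Moreover, suppose that all curators best respond to consumer rates that satisfy the bounds of Lemma 1a), and let $Z=\sum_kc(q_k)$. Then
$$\Phi\asymp Z\gtrsim N\max\{1,m_N/|I|\}.$$
In particular, for a constant $q_0\in(0,1]$, the members with $q_k<q_0$ contribute at most $Z/4$ to $Z$.*

*Proof.* The members with $A_k\ge a_0N/(2|I|)$ have total audience at least $a_0N/2$. By Lemma 2 and (2), each of them has
$$q_k\gtrsim(c')^{-1}(N/|I|)\gtrsim\max\{1,m_N/|I|\}.$$
As $Z\asymp\sum_kA_kq_k$, this gives the lower bound on $Z$. The claim on $q_0$ follows, since the members in question contribute at most $Nc(q_0)$.

The welfare equals $\sum_k(R_k-c(m_k))$ plus the utility from direct and outside content. The latter is nonnegative and $\lesssim N$. Hence $\Phi\asymp Z$.

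A maximizer of $\Phi$ satisfies the hypotheses, and it has $q_k\lesssim m_N$ because $A_k\le N$. Thus $\Phi^*\lesssim Nm_N$. For the reverse inequality, let all consumers follow one member at rate $M$, and let the curators best respond. ∎

## B Proof of Proposition 1

### B.1 Every Stable Curator Has a Devoted Follower

**Lemma 4.** *In a stable allocation, every member $k$ with $q_k>0$ has a follower with rate at least
$$\min\Big\{M,\ \frac{\varphi_k^2}{2\rho\chi e^{\rho M}}\Big\},\qquad\text{where }\varphi_k=\frac{bq_k}{1+bq_k}.$$*

*Proof.* Write $\mu_y=\mu(k|y)$ and $\bar\mu=\max_y\mu_y$. Since $q_k>0$, we have $\bar\mu>0$. Suppose that $\bar\mu<M$. Every follower $y$ of $k$ then follows some other source $j(y)$.

Fix $\beta>0$. For each follower $y$, move rate $\tau\mu_y$ from $j(y)$ to $k$. At the same time, multiply the feed of $k$ by $1+\beta\tau$. This is feasible for small $\tau$ of either sign. Let $F(\tau)$ be the resulting welfare. Summing over the followers of $k$, we have
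$$\begin{aligned}F''(0)={}&\sum_y\mu_y^2\Big[\theta''(\mu_y)V(k|y)+\theta''\big(\mu(j(y)|y)\big)V(j(y)|y)\Big]\\&+2\beta\sum_y\mu_y\theta'(\mu_y)Q(k|y)-\beta^2\Psi_k''(0).\end{aligned}$$

Let $S=\sum_y\alpha_y\mu_y>0$. By (3) and the definition of $\rho$, the first term is at least $-2\rho\bar\mu S$. Since $Q(k|y)\ge\varphi_kV(k|y)$, the second is at least $2\beta\varphi_kS$. By (1) and (3),
$$R_k\le\sum_y\theta'(0)\mu_yV(k|y)\le e^{\rho M}S,$$
so Lemma 2c) gives $\Psi_k''(0)\le\chi e^{\rho M}S$. With $\beta=\varphi_k/(\chi e^{\rho M})$, stability implies
$$0\ge F''(0)\ge S\Big(\frac{\varphi_k^2}{\chi e^{\rho M}}-2\rho\bar\mu\Big).$$
This is the claimed bound on $\bar\mu$. ∎

### B.2 Proof of Proposition 1

By Lemma 4, there is a constant $\epsilon_s\in(0,M]$ such that every member with $q_k\ge q_0$ has a follower with rate at least $\epsilon_s$. By Lemma 1c), there are at most $K^*=K(\epsilon_s)$ such members.

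By Lemma 3, these members contribute at least $3Z/4\gtrsim N$ to $Z$. Hence $c(q_{\max})\gtrsim N$. For large $N$, Lemma 1b) then shows that every influencer has $q_k\ge rq_{\max}/2\ge q_0$. Thus $|I|\le K^*$. The other members have no audience and therefore exert no effort. This proves a).

Some influencer has audience at least $a_0N/K^*$, so $q_{\max}\asymp m_N$ by Lemma 2. Every influencer therefore has $m_k\asymp q_k\asymp m_N$ and $A_k\asymp N$. This proves b), and c) follows from Lemma 3. ∎

## C Proof of Proposition 2

We verify the conclusions of Lemmas 1–3, and the consequence of Lemma 4 used in Appendix B.2, with new constants. The argument there then applies unchanged.

*Derivatives.* The term in square brackets in $\tilde U_y$ equals $1-\exp\big(-\sum_k\ell_{kz}(\mu(k|y))\big)$, where
$$\ell_{kz}(\mu)=-\log\big(1-\theta(\mu)s_k(z)\big)-\mathbf 1_{k=z}\log\big(1-\theta(\mu)\big).$$
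For $s\in[0,1]$, the second derivative of $-\log(1-s\theta)$ is
$$s\,\frac{(1-s\theta)\theta''+s(\theta')^2}{(1-s\theta)^2},$$
and its numerator is at most $(1-\theta)\theta''+(\theta')^2<0$. Hence on $[0,M]$ we have
$$\ell_{kz}'\asymp-\ell_{kz}''\asymp s_k(z)+\mathbf 1_{k=z}.$$
In particular, $\sum_k\ell_{kz}(\mu(k|y))\lesssim\sum_k\mu(k|y)\le M$. Every product of factors appearing in the bracket is thus at least a constant $\pi_0>0$.

Put $n_k=1+q_k$, $n_0=1$ and $\bar n=\max_jn_j$. For a direction $D=(D_j)$, we have
$$-\nabla^2\tilde U_y[D,D]=-v_0\theta''D_0^2+\sum_zB(z|y)e^{-\sum_k\ell_{kz}}\Big[\Big(\sum_k\ell_{kz}'D_k\Big)^2-\sum_k\ell_{kz}''D_k^2\Big].$$
It follows that, throughout the budget set,
$$\partial_j\tilde U_y\asymp n_j,\qquad\sum_jn_jD_j^2\lesssim-\nabla^2\tilde U_y[D,D]\lesssim\bar n\Big(\sum_j|D_j|\Big)^2.\tag{6}$$

*Lemma 1.* By (6), $\tilde U_y$ is increasing and concave, and every source followed in a best response has $n_j\gtrsim\bar n$. This gives b). As $\mu(0|y)\to M$, the marginal value of each member is at least $(1-o(1))\theta'(0)b$, uniformly. Assumption 4 then gives a).

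For c), let $y,y'$ be so close that $B(z|y)/B(z|y')\in[e^{-\eta},e^\eta]$ for all $z$, where $\eta\le1$. Let $D$ be the difference of their best responses $\mu_y$ and $\mu_{y'}$. It is supported on sources with $n_j\gtrsim\bar n$. Optimality gives
$$\big(\nabla\tilde U_y(\mu_y)-\nabla\tilde U_{y'}(\mu_{y'})\big)\cdot D\ge0.$$
At a common point, the two gradients differ by $\lesssim\eta\bar n$ in each coordinate. With (6), we obtain $\bar n\sum_jD_j^2\lesssim\eta\bar nM$. For small $\eta$, all $|D_j|$ are at most $\epsilon/2$, and the covering argument of Lemma 1c) applies.

*Lemmas 2 and 3.* The total utility $\sum_y\tilde U_y$ is affine in $s_k$, with coefficients in $[\pi_0bA_k,A_k]$. Its linear part is the support $\tilde R_k$ of curator $k$. So Lemma 2 holds with $\pi_0b$ in place of $b$.

The events that an item reaches $y$ only through the feed of $k$ are disjoint for different $k$. Together with the union bound, this gives
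$$\sum_k\tilde R_k\le\sum_y\tilde U_y\le\sum_yU_y\lesssim N+\sum_kA_kq_k.$$
The proof of Lemma 3 now goes through.

*Devoted followers.* In a stable allocation, suppose that $q_k\ge q_0$ and that all rates $\mu_y=\mu(k|y)$ are below $\epsilon\le M/2$. As $k$ has a follower, $\bar n\lesssim n_k\lesssim q_k$. Use the perturbation of Lemma 4. Again $F''(0)$ has three terms.

- By (6), the term from the change of rates alone is $\gtrsim-\bar n\sum_y\mu_y^2\gtrsim-\epsilon A_kq_k$.
- By Lemma 2, the cost term is $\gtrsim-\beta^2A_kq_k$.
- The mixed term is $2\beta$ times the derivative of $\tilde R_k$ under the change of rates.

Each summand of $\tilde R_k$ contains a factor $\theta(\mu_y)$, whose logarithmic derivative in $\tau$ is at least $\theta'(M)/\theta'(0)$. The only factor that can decrease is $1-\theta(\mu_y)$, which occurs for $z=k$ and has logarithmic derivative $\gtrsim-\epsilon$. For small $\epsilon$, the mixed term is therefore $\gtrsim\beta\tilde R_k\asymp\beta A_kq_k$.

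Choosing first $\beta$ and then $\epsilon$ to be small constants gives $F''(0)>0$, contradicting stability. Hence every member with $q_k\ge q_0$ has a follower with rate at least a positive constant. ∎

## D Proofs of Propositions 3 and 4

### D.1 Proof of Proposition 3

a) Fix $K$, and suppose that a maximizer of $\Phi$ has at most $K$ influencers. For its topics, let $S=\sum_{y,z}B(z|y)\ge bN^2$. By concavity, its welfare is at most $K\theta(M/K)S+O(N)$.

Keep the topics, and let $K+1$ members curate every producer at rate $u$. Let all consumers divide their budget equally among these members. The welfare is then at least
$$(K+1)\,\theta\big(M/(K+1)\big)\,\theta(u)\,S-(K+1)\kappa(uN)^\gamma.$$
The sequence $K\theta(M/K)$ is strictly increasing, and $\gamma<2$. For a large fixed $u$ and all large $N$, the second allocation is strictly better, a contradiction.

b) Let every producer choose its own interest as its topic. In each of the $n$ groups, let all consumers follow one member of the group at rate $M$. Let the curators best respond.

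A chosen member has audience $A=\theta(M)N/n$ and effort $m\lesssim m_N=o(N)$. It has weight $w_z=Af(0)g(0)$ on its own group, and at most $Af(d_0)g(0)$ elsewhere. Its rates within the group are equal, and hence $o(1)$. By (4), for large $N$ it curates no other group. All $n$ feeds thus have the same size $q$, and $q\to\infty$.

A consumer $y$ values the chosen member $k$ of its own group at $(1+q)f(0)g(0)$. It values the other chosen members at most at $(1+q)f(d_0)g(0)$, and all remaining sources at $O(1)$. For large $N$, we therefore have
$$\theta'(M)V(k|y)>\theta'(0)V(j|y),\qquad j\ne k.$$
These strict inequalities persist for all $\nu'$ near $\nu$, so $\Lambda$ is the best response to every such $\nu'$. Hence
$$\Phi(\nu',\Lambda',X)\le\Phi(\nu',\Lambda,X)\le\Phi(\nu,\Lambda,X)$$
for all $\Lambda'$, and the allocation is stable. Each producer is supported only by its own group, so its topic is optimal. ∎

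### D.2 Proof of Proposition 4

a) By Lemma 2c), $\chi$ is determined by $\theta,b,\Gamma$ and $\ell$. Choose $M_0\le1$ such that $2\rho\chi Me^{\rho M}<1$ for all $M\le M_0$. By Proposition 1, $\varphi_k\to1$ uniformly over influencers as $N\to\infty$. By Lemma 4, for large $N$ every influencer has a follower with rate $M$.

Suppose that $k\ne k'$ are influencers, with such followers $y$ and $y'$. By (3),
$$\theta'(M)V(k|y)\ge\theta'(0)V(k'|y),\qquad\theta'(M)V(k'|y')\ge\theta'(0)V(k|y').$$
Multiplying these inequalities gives
$$\Big(\frac{\theta'(0)}{\theta'(M)}\Big)^2\le\frac{V(k|y)}{V(k|y')}\cdot\frac{V(k'|y')}{V(k'|y)}\le\Big(\frac{f(0)}{f(d_{\mathcal T})}\Big)^2,$$
a contradiction. So there is one influencer $k$. Its value tends to infinity, and by (3) no consumer follows the outside world.

b) We have $A_k=\theta(M)N$, so (5) gives $\kappa m_k/N\ge b\theta(M)\theta'(m_k/N)$. Hence $m_k>k_0N$, for any topics. Using (5) again,
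$$c'(m_k)<\theta'(k_0)A_k\le\theta'(0)bA_k.$$
By (4), all rates $\nu_k(z)$ are therefore positive.

The weight $w_z=\theta(M)\sum_yB(z|y)$ depends only on $x(z)$. Under perfect information, producer $z$ receives $(\mathbf 1_{z=k}+s_k(z))w_z$, and so it maximizes $w_z$.

Under imperfect information it does the same, because the best response $\nu_k(z)$ is strictly increasing in $w_z$. Indeed, if $w_z$ increased and $\nu_k(z)$ did not, then $c'(m_k)$ would increase by (4). All other rates would then decrease, again by (4), contradicting the increase of $m_k$. Thus the two sets of stable equilibria coincide.

The welfare of a stable allocation is
$$\theta(M)\sum_yB(k|y)+\max_{\nu}\Big[\sum_zw_z\theta(\nu(z))-c\Big(\sum_z\nu(z)\Big)\Big].$$
The first term lies in $[0,N]$. The second is the same in all stable equilibria, since they all maximize every $w_z$. A maximizer of $\Phi$ is one of these equilibria, so each of them has $\Phi\ge\Phi^*-N$. Finally, $\Phi^*\asymp N^2$ by Lemma 3. ∎

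## E Proof of Proposition 5

We first show that a tremble of a member without devoted followers creates a large gain in step 4. We then show that such members carry a constant share of $Z$ whenever there are many influencers. Together, these facts give $\log\Phi_t$ a positive drift.

Throughout, we fix a round $t\ge1$. The quantities $q_k$, $A_k$, $\Psi_k$ and $Z$ refer to the end of that round, where Lemmas 2 and 3 apply. Let $G_k\ge0$ be the gain of curator $k$ in step 4 of round $t+1$.

### E.1 Amplification of Trembles

**Lemma 5.** *There exist constants $\epsilon_1\le\min\{M/2,\tau_0/2\}$ and $\kappa_1>0$ such that the following is true for $0<\sigma\le\epsilon\le\epsilon_1$. Let $q_k\ge q_0$, and fix the topics and all signs of round $t+1$ other than $\xi_k$. Suppose that, for some value of $\xi_k$, all consumers give $k$ a rate below $\epsilon$ in step 3. Then, for some value of $\xi_k$,
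$$G_k\ge\kappa_1(\sigma/\epsilon)^2c(q_k).$$*

*Proof.* We use superscripts $\pm$ for $\xi_k=\pm1$. Let $Q(k|y)$ be computed from the feed before the tremble and the current topics.

*Response of a consumer.* Fix $y$ and omit it from the notation. Let $\varphi=bq_0/(1+bq_0)$. The two values of source $k$ satisfy
$$V_k^+/V_k^-\ge1+2\sigma\varphi\ge e^{\sigma\varphi},$$
and all other values $V_j$ are the same in both cases. Comparing the two optimal choices gives
$$(V_k^+-V_k^-)\big(\theta(\mu_k^+)-\theta(\mu_k^-)\big)\ge0.$$
Hence $\Delta=\mu_k^+-\mu_k^-\ge0$. In particular, the hypothesis implies $\mu_k^-<\epsilon$.

We claim that $\Delta\gtrsim\sigma$ if $\mu_k^->0$. If $\mu_k^+=M$, then $\Delta\ge M/2\ge\sigma$. Otherwise, consider the nonempty set of sources $j\ne k$ with $\mu_j^+>0$. The sum of $\mu_j^--\mu_j^+$ over this set is at most $\Delta$, so one of them has $\mu_j^+\ge\mu_j^--\Delta$. By (3) and (1),
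$$\begin{aligned}\theta'(\mu_k^+)V_k^+&\le\theta'(\mu_j^+)V_j\le e^{\rho\Delta}\theta'(\mu_j^-)V_j\\&\le e^{\rho\Delta}\theta'(\mu_k^-)V_k^-\le e^{2\rho\Delta}\theta'(\mu_k^+)V_k^-.\end{aligned}$$
Thus $\Delta\ge\sigma\varphi/(2\rho)$, which proves the claim.

We have $\theta(\mu_k^+)-\theta(\mu_k^-)\ge\theta'(M)\Delta$ and $\theta(\mu_k^-)\le\theta'(0)\epsilon$. So, for a constant $\kappa_2\in(0,1]$,
$$\theta(\mu_k^+)\ge(1+u)\,\theta(\mu_k^-),\qquad u=\kappa_2\sigma/\epsilon\le1.$$
This inequality is trivially true when $\mu_k^-=0$.

*Response of the curator.* Let $R^\pm=\sum_y\theta(\mu^\pm(k|y))Q(k|y)$, so that $R^+\ge(1+u)R^-$. Against the new consumer rates, the feed $(1+\tau)s_k$ earns $(1+\tau)R^\pm-\Psi_k(\tau)$. At the trembled feed $\tau=\pm\sigma$, the slope of this payoff is
$$\zeta^\pm=R^\pm-\Psi_k'(\pm\sigma).$$

By Lemma 2b), there are constants with $\Psi_k'\ge\kappa_3c(q_k)$ and $\Psi_k''\le\kappa_4c(q_k)$ on $[-\tau_0,\tau_0]$. If $\epsilon_1\le\kappa_2\kappa_3/(4\kappa_4)$, then
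$$\begin{aligned}\zeta^+-(1+u)\zeta^-&\ge u\Psi_k'(-\sigma)-\big(\Psi_k'(\sigma)-\Psi_k'(-\sigma)\big)\\&\ge(\kappa_3u-2\kappa_4\sigma)c(q_k)\ge\tfrac12\kappa_3uc(q_k).\end{aligned}$$
Hence $|\zeta^\pm|\ge\kappa_3uc(q_k)/6$ for at least one sign.

For this sign, move $\tau$ by $\kappa_5u$ in the direction of the slope, where $\kappa_5=\min\{\tau_0/2,\kappa_3/(6\kappa_4)\}$. The new value of $\tau$ lies in $[-\tau_0,\tau_0]$. By Taylor's theorem, the payoff increases by at least $\kappa_3\kappa_5u^2c(q_k)/12$. The best response gains at least as much. ∎

### E.2 Members without Devoted Followers

Applying Lemma 1b) to the trembled feeds, we find that every $k\in I_{t+1}$ satisfies $1+\frac32q_k\ge\frac12rq_{\max}$. Therefore
$$q_{\max}\ge6/r\quad\Longrightarrow\quad q_k\ge rq_{\max}/6\ge1\ \text{ for all }k\in I_{t+1}.\tag{7}$$
Let $D$ be the set of members with $q_k\ge q_0$ that have no follower with rate at least $\epsilon$ in round $t+1$.

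**Lemma 6.** *There is a constant $L_0$ such that the following is true.*

a) *If $|I_t|\le N/L_0$, then $q_{\max}\ge6/r$ and $I_{t+1}\subseteq I_t$.*

b) *If $N\ge L_0K(\epsilon)$ and $|I_{t+1}|>2K(\epsilon)$, then $\sum_{k\in D}c(q_k)\gtrsim Z$.*

*Proof.* a) Some member has audience at least $a_0L_0$. For large $L_0$, Lemma 2 gives $q_{\max}\ge6/r$. Members outside $I_t$ have $q_k=0$, so by (7) they are not in $I_{t+1}$.

b) Let $H$ be the set of members with a follower at rate at least $\epsilon$ in round $t+1$. By Lemma 1c), $|H|\le K(\epsilon)$. If $H$ contributes at most $Z/2$ to $Z$, then $D$ contributes at least $Z/4$ by Lemma 3.

Otherwise,
$$c(q_{\max})\ge\frac{Z}{2K(\epsilon)}\gtrsim L_0.$$
For large $L_0$, (7) applies. Then $D$ contains $I_{t+1}\setminus H$. This set has more than $K(\epsilon)$ members, and each of them has $c(q_k)\gtrsim c(q_{\max})\ge Z/(2K(\epsilon))$. ∎

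### E.3 Drift of the Welfare

**Lemma 7.** *There is a constant $\epsilon_0\in(0,\epsilon_1]$ such that the following is true for $0<\sigma\le\epsilon\le\epsilon_0$ and $N\ge L_0K(\epsilon)$. Given the history up to round $t\ge1$, the expected number of further rounds until there are at most $2K(\epsilon)$ influencers is
$$\lesssim1+(\epsilon/\sigma)^2\log(\Phi^*/\Phi_t).$$*

*Proof.* Condition on the history through step 1 of round $t+1$, and let $p$ be the conditional probability that $|I_{t+1}|>2K(\epsilon)$. Steps 1 and 3 do not decrease $\Phi$.

*Loss in step 2.* Let $\hat R_k$ be the support for the feed of $k$ after step 1. Then $0\le\hat R_k\le A_kq_k\lesssim c(q_k)$. By Lemma 2b), step 2 changes $\Phi$ by at least
$$\Phi_tY:=\sigma\sum_k\xi_k\big(\hat R_k-\Psi_k'(0)\big)-\tfrac12\kappa_4\sigma^2Z,$$
where members with empty feeds are omitted from the sum. Since $\Phi_t\asymp Z$, we have $|Y|\lesssim\sigma$ and $\mathbb E[Y]\gtrsim-\sigma^2$. For small $\epsilon_0$, we have $|Y|\le1/2$.

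*Gain in step 4.* Let $g_k=\kappa_1(\sigma/\epsilon)^2c(q_k)$. Step 4 increases $\Phi$ by at least
$$\Phi_tW:=\sum_kg_k\mathbf 1\{G_k\ge g_k\},$$
and $0\le W\lesssim1$. By conditioning on the signs other than $\xi_k$, we obtain from Lemma 5 that
$$\mathbb P(G_k\ge g_k)\ge\tfrac12\mathbb P(k\in D).$$
Together with Lemma 6b), this gives $\mathbb E[W]\gtrsim(\sigma/\epsilon)^2p$.

*Drift.* We have $\Phi_{t+1}\ge\Phi_t(1+Y+W)$, and
$$\log(1+Y+W)\ge Y-Y^2+\log(1+2W/3).$$
As $W$ is bounded, there are positive constants $\kappa_6,\kappa_7$ with
$$\mathbb E[\log\Phi_{t+1}-\log\Phi_t]\ge\kappa_6(\sigma/\epsilon)^2p-\kappa_7\sigma^2.$$
If $\epsilon_0^2\le\kappa_6/(2\kappa_7)$, the right-hand side is at least $\kappa_6(\sigma/\epsilon)^2(p-\tfrac12)$. The same bound holds in every later round.

Let $n$ be the number of further rounds in the statement, truncated at a fixed integer. At least $n-1$ of these rounds end with more than $2K(\epsilon)$ influencers. Since the welfare never exceeds $\Phi^*$, optional stopping gives
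$$\log(\Phi^*/\Phi_t)\ge\kappa_6(\sigma/\epsilon)^2\big(\tfrac12\mathbb E[n]-1\big).$$
The lemma follows by monotone convergence as the truncation is removed. ∎

### E.4 Proof of Proposition 5

Let $\sigma_0=\epsilon_0$, $K^*=2K(\epsilon_0)$ and $N_0=L_0K^*$. By Lemma 3,
$$\Phi^*/\Phi_t\lesssim|I_t|\le N,\qquad t\ge1.\tag{8}$$

a) Suppose first that $N\ge L_0K(\sigma)$. Apply Lemma 7 from round $1$ with $\epsilon=\sigma$. By (8), after $\lesssim\log N$ expected rounds there are at most $2K(\sigma)$ influencers. At that time, $\Phi^*/\Phi_t\lesssim K(\sigma)$. If instead $N<L_0K(\sigma)$, then this bound already holds in round $1$.

In either case, now apply Lemma 7 with $\epsilon=\epsilon_0$. After a further $\lesssim\sigma^{-2}\log K(\sigma)$ expected rounds, there are at most $K^*$ influencers. This proves a), with $L_\sigma\lesssim\sigma^{-2}\log K(\sigma)$.

b) Since $K^*\le N/L_0$, Lemma 6a) and induction show that $I_{t+1}\subseteq I_t$ for all $t\ge t^*$. The welfare bound is (8).

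c) The sets $I_t$, $t\ge t^*$, are finite, nested and nonempty, so their intersection is nonempty. In each round $t\ge t^*$, some member has audience at least $a_0N/K^*$, and hence $q_{\max}\asymp m_N$. By (7) and Lemma 2, every $k\in I_{t+1}$ has $m_k\asymp q_k\asymp m_N$ and $A_k\asymp N$ in round $t$. This applies in particular to every member of the intersection. ∎

## F Proof of Proposition 6

a) Let every producer choose the common interest as its topic. This maximizes all $B(z|y)$, so it is a best response.

Call the rates *symmetric* if $\nu_k(z)$, $\mu(k|y)$ and $\mu(0|y)$ do not depend on the members $k,y,z$. Choose symmetric rates that maximize $\Phi$ among all symmetric rates. Best responses are unique, so the best responses of the consumers to symmetric rates are symmetric, and so are those of the curators. Neither can therefore increase $\Phi$, and the allocation is a Nash equilibrium.

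By Lemma 1a), the common rate $\mu(k|y)$ is positive and $A_k\le\theta'(0)M$. Lemmas 2 and 3 then give $\Phi\lesssim N\lesssim\Phi^*/m_N$.

b) Group the members by their sequence of signs in rounds $1,\dots,t$. We claim that members of the same group have the same followers, rates and feeds in round $t$. This holds in round $0$. If two members have the same trembled feed, then they have the same value to every consumer. By (3) they receive the same rates, and so they have the same best response. The claim follows by induction.

Thus $I_t$ is a nonempty union of groups. For $t=\lfloor\frac12\log_2N\rfloor$ there are at most $\sqrt N$ sign sequences. The size of each group is binomial, with mean at least $\sqrt N$. By the Chernoff bound and a union bound, all groups have at least $\sqrt N/2$ members with probability at least $1-\sqrt Ne^{-\sqrt N/8}$. The groups of earlier rounds are unions of these groups, which completes the proof. ∎
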